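\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}_+}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\case}[1]{\medskip\noindent\emph{Case #1}}

\title{Welfare Maximizing Sequential Bidding:\\
A Characterization for Linear Multi-Unit Groves Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sequential Groves auction the players bid one after another. A strategy is called optimal if it is a best response to all fixed bids of the later players. Apt and Markakis proved that in the single item Vickrey and Bailey-Cavallo auctions one vector of optimal strategies yields, at every type vector, the largest social welfare among all such vectors.

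We determine exactly which feasible, anonymous, linear Groves auctions have this property, for $m$ identical units and $n>m$ unit demand bidders, with ties resolved in favour of earlier bidders. Write the total payment as $\sum_j w_j(b^*_j-b^*_{j+1})$, where $b^*_j$ is the $j$th highest bid. The property holds if and only if the weights $w_j$ vanish up to index $m$, are nondecreasing up to some index $k$, and vanish after $k$. One formula then gives the strategies. It contains both strategies of Apt and Markakis and confirms their conjecture that their results extend to several units.

We also prove the property for the pivotal mechanism with single-minded bidders. For general monotone valuations it can fail, but one vector is still best at all generic type vectors. Finally, for $n\ge m+2$ we give a feasible, individually rational Groves auction, neither anonymous nor continuous, in which a vector of optimal strategies never loses any welfare.
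\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consider a group of agents who jointly own some objects and want them to go to the members who value them most. A Groves auction makes it safe to reveal these values. But there is no seller, so the money that the auction collects is lost to the group.

The loss can be reduced by returning part of the payments. The best known way to do this is the Bailey-Cavallo (BC) mechanism \cite{Bai97,Cav06}. For identical units and unit demand bidders, other examples are the worst-case optimal mechanism \cite{GC09,Mou09} and the optimal-in-expectation linear (OEL) mechanisms \cite{GC10}. All of these are anonymous and linear, and within that class the feasible mechanisms that are welfare undominated are exactly the OEL mechanisms \cite{ACGM08,GMAC13}.

\subsection{Sequentiality}

A further saving is possible when the bids are announced in turn. A player who sees that he can no longer win is indifferent among many bids, and he can choose one that lowers the total payment. This idea was developed for public projects by Apt and Est\'evez-Fern\'andez \cite{AE08} and for auctions by Apt and Markakis \cite{AM08}. Dominant strategies generally do not exist in this setting, so both papers work with \emph{optimal} strategies, which are best responses whatever fixed bids the later players submit.

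We call a vector of optimal strategies \emph{welfare maximizing} if at every type vector no other vector of optimal strategies gives a larger social welfare. This is a strong requirement. Each player bids without knowing the later types, yet the result must be as good as if he had known them. The main results of \cite{AM08}, Theorems 5.5 and 6.4, provide such vectors for the single item Vickrey and BC auctions. In \cite{AM09} the BC strategies are also shown to form a safety level equilibrium.

The two auctions are treated in \cite{AM08} by separate arguments, and the two strategies look unrelated. That paper conjectures an extension to multi-unit auctions with unit demand bidders. It also leaves open a uniform treatment of other Groves auctions, and the cases of single-minded bidders and of general combinatorial auctions. We know of no later work on these questions.

\subsection{Results}

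We keep the model and the notion of optimality of \cite{AM08}. Our main result, Theorem~\ref{thm:main}, concerns $m$ units and $n>m$ unit demand bidders, with ties won by the earlier bidder. The total payment in a feasible, anonymous, linear Groves auction has the form $\sum_j w_j(b^*_j-b^*_{j+1})$ with all $w_j\ge0$. We prove that a welfare maximizing vector exists if and only if, for some $k>m$,
\begin{equation}\label{eq:ramp}
0=w_1=\dots=w_m\le w_{m+1}\le\dots\le w_k
\quad\text{and}\quad w_j=0\ \text{ for } j>k .
\end{equation}
The strategies depend on the auction only through $k$. Player $i$ bids his type if it exceeds the $m$th highest earlier bid. Otherwise he repeats the earlier bid of rank $\max\{m,k-n+i\}$, or bids $0$ if there is none.

The Vickrey auction has $k=n$ and the BC auction has $k=m+1$. So the two theorems of \cite{AM08} are the extreme cases for $m=1$, and the conjectured extension holds for every $m$. The worst-case optimal mechanism violates (\ref{eq:ramp}) as soon as $n\ge m+3$.

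The intermediate cases can be much better than the extreme ones. Take one item, $n\ge 3$ agents with distinct positive types, and a uniformly random order. In the worst case the BC strategies of \cite{AM08} lose in expectation a fraction $2/(n^2(n-1))$ of the second highest type. A suitable individually rational OEL auction loses a fraction at most $1/n!$ (Corollary~\ref{cor:single}).

For combinatorial auctions we consider the pivotal mechanism. It has a welfare maximizing vector when the bidders are single-minded. With two bundles per bidder this can fail, but for arbitrary monotone valuations one vector is best at all generic type vectors (Theorems~\ref{thm:no} and~\ref{thm:comb}). Finally, no feasible linear auction lets optimal strategies avoid the loss at all type vectors, whereas for $n\ge m+2$ a discontinuous, non-anonymous one does (Theorem~\ref{thm:balance}).

Sections~\ref{sec:prelim} and~\ref{sec:seq} fix the terminology. Section~\ref{sec:groves} describes all optimal bids in multi-unit auctions. The characterization is proved in Section~\ref{sec:linear} and applied to OEL auctions in Section~\ref{sec:oel}. Section~\ref{sec:comb} deals with combinatorial auctions, Section~\ref{sec:balance} with budget balance, and Section~\ref{sec:final} with open problems.

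\section{Preliminaries}\label{sec:prelim}

\subsection{Groves mechanisms}

There are players $1,\dots,n$, with $n\ge2$, and a finite set $D$ of decisions. Player $i$ has a type $\theta_i\in\Theta_i$ and values decision $d$ at $v_i(d,\theta_i)$. We write $\theta$ for the vector of true types and $b$ for the vector of announced types, or \df{bids}. A decision is \df{efficient} for $b$ if it maximizes $\sum_i v_i(d,b_i)$. The maximum is denoted by $\opt(b)$, and the maximum of the sum without player $i$ by $\opt(b_{-i})$.

A \df{Groves mechanism} takes an efficient decision $f(b)$ and transfers to player $i$ the amount
\[
t_i(b):=\sum_{j\ne i}v_j(f(b),b_j)-\opt(b_{-i})+r_i(b_{-i}),
\]
where $r_i$ is an arbitrary \df{redistribution function}. The \df{pivotal mechanism} has $r_i=0$. The utility of player $i$ is $v_i(f(b),\theta_i)+t_i(b)$, and the \df{social welfare} is the sum of the utilities.

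The \df{total tax} is $T(b):=-\sum_i t_i(b)$. The mechanism is \df{feasible} if $T(b)\ge0$ for all $b$. It is \df{individually rational} if a truthful player never has negative utility. In the auctions below this holds whenever all $r_i$ are nonnegative.

\subsection{Linear multi-unit auctions}

For a sequence $x$ of nonnegative reals let $x^*_j$ be its $j$th largest entry. We put $x^*_j:=0$ if $x$ has fewer than $j$ entries, and $x^*_j:=\infty$ if $j\le0$. For a \df{level} $z\ge0$ let $N(x,z)$ be the number of entries greater than $z$. Thus $x^*_j>z$ iff $N(x,z)\ge j$. We abbreviate $(x_1,\dots,x_{i-1})$ to $x_{<i}$.

In a \df{multi-unit auction} there are $m$ identical units, $1\le m<n$. Each player wants one unit, and his type $\theta_i\in\R$ is his value for it. The $m$ highest bidders win. As in \cite{AM08}, ties are resolved in favour of lower indices. In a Groves auction each winner pays $b^*_{m+1}$ and each player $i$ receives $r_i(b_{-i})$.

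The auction is \df{linear} if
\[
r_i(b_{-i})=\sum_{j=1}^{n-1}c_j\,(b_{-i})^*_j
\]
with the same coefficients for all players. So anonymity is part of the definition. An added constant would only shift the welfare, and we omit it. The Vickrey auction has all $c_j=0$. The BC auction, defined for $n\ge m+2$, has $c_{m+1}=m/n$ and all other $c_j=0$.

\subsection{A formula for the total tax}

Let $\rho_j:=c_1+\dots+c_j$ for $0\le j<n$, and $\rho_n:=0$. The \df{weights} of a linear auction are $w_0:=0$ and
\begin{equation}\label{eq:w}
w_j:=m\cdot\mathbf 1[j>m]-j\rho_{j-1}-(n-j)\rho_j\qquad(1\le j\le n).
\end{equation}
These quantities underlie the linear programs of Guo and Conitzer \cite{GC09}, and the next lemma restates facts from that line of work. Integration over levels is used for pivotal payments in \cite{JS13}.

\begin{lemma}\label{lem:weights}
In a linear auction
\begin{equation}\label{eq:T}
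T(b)=\int_0^\infty w_{N(b,z)}\,dz=\sum_{j=1}^n w_j\,(b^*_j-b^*_{j+1}).
\end{equation}
The auction is feasible iff all $w_j\ge0$. A vector $(w_1,\dots,w_n)$ is the weight vector of a linear auction iff
\begin{equation}\label{eq:identity}
\sum_{j=1}^n(-1)^{j-m-1}\binom nj w_j=m\binom{n-1}m .
\end{equation}
\end{lemma}

\begin{proof}
We have $b^*_{m+1}=\int_0^\infty\mathbf 1[N(b,z)>m]\,dz$ and $r_i(b_{-i})=\int_0^\infty\rho_{N(b_{-i},z)}\,dz$. If $N(b,z)=j$, then $N(b_{-i},z)$ equals $j-1$ for $j$ players and $j$ for the others. This gives (\ref{eq:T}). The gaps $b^*_j-b^*_{j+1}$ are arbitrary nonnegative numbers, which gives the claim about feasibility.

Substitute (\ref{eq:w}) into the left side of (\ref{eq:identity}). The terms with $\rho$ cancel, because $(j+1)\binom n{j+1}=(n-j)\binom nj$. What remains is $m\sum_{j>m}(-1)^{j-m-1}\binom nj=m\binom{n-1}m$. Conversely, the equations (\ref{eq:w}) for $j<n$ can be solved successively for $\rho_1,\dots,\rho_{n-1}$, and (\ref{eq:identity}) then implies the equation for $j=n$.
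\end{proof}

In the Vickrey auction $w_j=0$ for $j\le m$ and $w_j=m$ for $j>m$. In the BC auction the only nonzero weight is $w_{m+1}=m(m+1)/n$.

\section{Sequential mechanisms}\label{sec:seq}

The players now bid in the order $1,\dots,n$. Player $i$ sees the \df{history} $h=b_{<i}$, and a \df{strategy} $s_i$ maps $(h,\theta_i)$ to a bid. The bids produced by a vector $s$ of strategies at $\theta$ are denoted by $[s,\theta]$, and the resulting social welfare by $SW(\theta,s)$.

A \df{continuation} is a sequence of bids for players $i+1,\dots,n$. A bid is \df{optimal} for type $\theta_i$ after $h$ if, for every continuation, no other bid gives player $i$ a higher utility. A strategy is \df{optimal} if it always prescribes an optimal bid. This is the definition of \cite{AE08,AM08}, and the following lemma is a variant of \cite[Lemma 1]{AE08}.

\begin{lemma}\label{lem:eff}
In a Groves mechanism a bid $x$ is optimal for $\theta_i$ after $h$ iff, for every continuation $y$, the decision $f(h,x,y)$ is efficient for $(h,\theta_i,y)$. In particular, the truthful bid is always optimal.
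\end{lemma}

\begin{proof}
Up to a term that does not depend on $x$, the utility of player $i$ is the total value of $f(h,x,y)$ under the types $(h,\theta_i,y)$. This is at most $\opt(h,\theta_i,y)$, with equality for $x=\theta_i$.
\end{proof}

A vector $s$ of optimal strategies is \df{best at $\theta$} if $SW(\theta,s)\ge SW(\theta,s')$ for all vectors $s'$ of optimal strategies. It is \df{welfare maximizing} if it is best at every $\theta$.

Call $b$ \df{admissible} for $\theta$ if each $b_i$ is optimal for $\theta_i$ after $b_{<i}$. The admissible vectors are exactly the vectors $[s',\theta]$ with all $s'_i$ optimal. Indeed, given an admissible $b$, let $s'_i$ prescribe $b_i$ at $(b_{<i},\theta_i)$ and be truthful elsewhere.

\section{Sequential Groves auctions}\label{sec:groves}

The two lemmas of this section hold for every multi-unit Groves auction. They extend Lemma 4.1 and Corollary 4.2 of \cite{AM08}.

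\begin{lemma}\label{lem:table}
Let $h$ be a history of player $i$, and put $L:=h^*_m$ and $U:=h^*_{m-n+i}$. The set of optimal bids for $\theta_i$ after $h$ is
\[
\begin{array}{lll}
(1)& (U,\infty) &\text{if } \theta_i>U,\\
(2)& [U,\infty) &\text{if } \theta_i=U>L,\\
(3)& \{\theta_i\} &\text{if } L<\theta_i<U,\\
(4)& [0,L] &\text{if } \theta_i\le L \text{ and } \theta_i<U,\\
(5)& \R &\text{if } \theta_i=L=U.
\end{array}
\]
\end{lemma}

\begin{proof}
Let $p:=(b_{-i})^*_m$. Player $i$ wins if he bids above $p$, loses if he bids below $p$, and pays $p$ if he wins. So a bid is optimal iff, for all continuations, it wins when $p<\theta_i$ and loses when $p>\theta_i$. Always $L\le p\le U$. Moreover, each real number in $[L,U]$ occurs as $p$. For $i<n$ let all later players bid that number, and for $i=n$ note that $L=U$.

The listed bids are optimal. In row (1) the player always wins, and $p<\theta_i$. In row (2) he wins unless $p=U=\theta_i$. In row (3) he is truthful, and in row (5) always $p=\theta_i$. In row (4) we have $p\ge\theta_i$, and if $i>m$ he always loses, since $m$ earlier bids are at least $L$. If $i\le m$, then $L=0$ and he is truthful.

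A bid $x$ is not optimal if some $p\in[L,U]$ lies strictly between $x$ and $\theta_i$. This excludes all unlisted bids except $x=U$ in row (1). For that bid let all later players bid $U+1$. At least $m-n+i$ earlier bids are $U$ or more. So at least $m$ players precede $i$ in the ranking, and he loses although $p\le U<\theta_i$.
\end{proof}

Given $\theta$, define
\[
L_i:=(\theta_{<i})^*_m,\qquad U_i:=(\theta_{<i})^*_{m-n+i},\qquad P:=L_n=U_n .
\]
Then $L_i\le P\le U_i$ for all $i$. Let $O_i$ be the set in Lemma~\ref{lem:table} for $L=L_i$ and $U=U_i$. It depends only on the true types.

\begin{lemma}\label{lem:product}
The set of vectors admissible for $\theta$ is $O_1\times\dots\times O_n$. Every such vector $b$ has the following properties.
\begin{enumerate}
\item[(i)] $(b_{<i})^*_m=L_i$ for all $i$. Hence $N(b,z)\le m$ for $z\ge P$.
\item[(ii)] If $L_i\le z<U_i$, then $b_i>z$ iff $\theta_i>z$.
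\item[(iii)] If $\theta_i>L_i$, then $b_i>L_i$.
\item[(iv)] The decision $f(b)$ is efficient for $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction on $i$ that if the first $i-1$ bids are optimal, then
\[
(b_{<i})^*_j=(\theta_{<i})^*_j\qquad\text{for } m-n+i\le j\le m .
\]
This is trivial for $i=1$. If it holds for $i$, then the optimal bids of player $i$ form the set $O_i$. Let $i<n$ and $b_i\in O_i$. By Lemma~\ref{lem:table}, the point of $[L_i,U_i]$ nearest to $b_i$ is also the one nearest to $\theta_i$. For $j\ge1$ we have
\[
(b_{<i+1})^*_j=\min\{(b_{<i})^*_{j-1},\ \max\{(b_{<i})^*_j,\ b_i\}\}.
\]
If $m-n+i<j\le m$, both order statistics on the right lie in $[L_i,U_i]$. So replacing $b_i$ by $\theta_i$ does not change the value, and the induction step follows. This proves the product formula and (i). Items (ii) and (iii) can be read from Lemma~\ref{lem:table}.

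For (iv), note that $b^*_{m+1}\le P\le b^*_m$ by (i). If $\theta_i>P$, then one of rows (1)--(3) applies, so $b_i>P$ and $i$ wins. If $\theta_i<P$, then row (3) or (4) applies. Either $b_i=\theta_i<P$, or $i>m$ and $b_i\le L_i$, and in both cases $i$ loses. So the $m$ winners have types at least $P$ and the losers have types at most $P$.
\end{proof}

By (iv), a vector $s$ of optimal strategies is best at $\theta$ iff $[s,\theta]$ minimizes $T$ over $O_1\times\dots\times O_n$.

\section{Sequential linear auctions}\label{sec:linear}

We say that the weights form a \df{ramp with peak $k$}, where $m<k\le n$, if they satisfy (\ref{eq:ramp}). For such $k$ define the strategy
\begin{equation}\label{eq:strategy}
s^k_i(h,\theta_i):=
\begin{cases}
\theta_i&\text{if }\theta_i>h^*_m,\\
h^*_{\max\{m,\,k-n+i\}}&\text{otherwise.}
\end{cases}
\end{equation}
It is optimal by Lemma~\ref{lem:table}. Let $s^k:=(s^k_1,\dots,s^k_n)$.

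\begin{theorem}\label{thm:main}
Let $1\le m<n$. A feasible linear auction has a welfare maximizing vector of optimal strategies if and only if its weights form a ramp. If they form a ramp with peak $k$, then $s^k$ is such a vector.
\end{theorem}

The necessity of the condition rests on two lemmas. The first shows that a positive weight among the first $m$ prevents the minimal tax from being attained.

\begin{lemma}\label{lem:top}
If a feasible linear auction has a welfare maximizing vector, then $w_1=\dots=w_m=0$.
\end{lemma}

\begin{proof}
Suppose not, and let $j\le m$ be the least index with $w_j>0$. Put $i:=n-m+j$, so that $j<i\le n$. Take $\theta_i:=n+1$ and $\theta_l:=n+1-l$ for $l\ne i$. Then $U_i=\theta_j$ and $O_i=(\theta_j,\infty)$.

The type of a player $l\ne i$ is positive and below all earlier types. So $O_l=\{\theta_l\}$ if $l\le m$, and $O_l=[0,L_l]$ if $l>m$. In the latter case $L_l\le\theta_j$. Indeed, $j-1$ earlier types exceed $\theta_j$ if $l<i$, and $j$ of them do if $l>i$, which is possible only when $j<m$.

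Hence in an admissible $b$ the bids above $\theta_j$ are exactly $\theta_1,\dots,\theta_{j-1}$ and $b_i$. With $\theta_0:=\infty$, the levels $z\ge\theta_j$ contribute $w_j(\min\{b_i,\theta_{j-1}\}-\theta_j)>0$ to the integral (\ref{eq:T}). The contribution of the lower levels does not depend on $b_i\in O_i$. Moving $b_i$ close enough to $\theta_j$ therefore lowers $T$, so no admissible vector minimizes $T$.
\end{proof}

The second lemma says that a player who cannot win needs one bid that suits two futures. In one future all later bids are forced, and in the other all are free.

\begin{lemma}\label{lem:test}
Suppose that a feasible linear auction has a welfare maximizing vector. Let $2\le g\le n-m$, and let $x=(x_1,\dots,x_{n-g})$ be nonnegative and nonincreasing. Then some $y\in[0,x_m]$ minimizes on this interval both
\[
A(y):=T(x,y,\underbrace{x_m,\dots,x_m}_{g-1})
\quad\text{and}\quad
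B(y):=\min_{y_2,\dots,y_g\in[0,x_m]}T(x,y,y_2,\dots,y_g).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and choose a positive, strictly decreasing $x'$ within $\epsilon$ of $x$. Put $x'_0:=\infty$. Give the first $n-g$ players the types
\[
x'_1,\dots,x'_{m-1},\ x'_{n-g},x'_{n-g-1},\dots,x'_m
\]
in this order. Each of them has $L_i<\theta_i<U_i$. For $i<m$ this is because his type is positive and below all earlier ones. For $i\ge m$ it is because $L_i$ is $0$ or the preceding type, while $U_i\ge x'_{m-1}$. So they all bid truthfully.

Give the next player type $0$. His optimal bids form $[0,x'_m]$. Let $y'$ be the one prescribed by the welfare maximizing vector. It does not depend on the last $g-1$ types, which we now choose in two ways.

First let these types be $\gamma_1<\dots<\gamma_{g-1}$, all strictly between $x'_m$ and $\min\{x'_m+\epsilon,x'_{m-1}\}$. As before, the players who precede $n$ must be truthful. Player $n$ must bid above $P$. By Lemmas~\ref{lem:product}(i) and~\ref{lem:top}, all his optimal bids give the same tax as the truthful one. So $y'$ minimizes $T(x',y,\gamma_1,\dots,\gamma_{g-1})$ over $y\in[0,x'_m]$.

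Next let these types be $0$. Then $O_i=[0,x'_m]$ for each of the last $g$ players. So $y'$ also minimizes the function $B$ defined with $x'$ in place of $x$.

Write $y=\lambda x'_m$ with $\lambda\in[0,1]$, and let $\epsilon\to0$. Since $T$ is symmetric and Lipschitz, the two functions of $\lambda$ converge uniformly to $A(\lambda x_m)$ and $B(\lambda x_m)$. Any limit point of their common minimizers minimizes both limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Suppose that a welfare maximizing vector exists and that the weights do not form a ramp. By Lemma~\ref{lem:top}, $w_1=\dots=w_m=0$. The weights cannot be nondecreasing, so there is a least $k$ with $w_k>w_{k+1}$, and $k>m$. Since they do not form a ramp with peak $k$, there is a least $l>k$ with $w_l>0$. We contradict Lemma~\ref{lem:test} in each of two cases.

\case{1} $l=k+1$.

Let $j$ be the largest index below $k$ with $w_j=0$. Then $j\ge m$. Take $g:=k+1-j$, and let $x$ consist of $j$ ones and $n-k-1$ zeros. By (\ref{eq:T}),
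\[
A(y)=y\,w_{k+1}+(1-y)\,w_k ,
\]
whose only minimizer is $y=1$. But $B(0)=w_j=0$, while $B(1)\ge\min\{w_{j+1},\dots,w_{k+1}\}>0$.

\case{2} $l\ge k+2$, so that $w_{k+1}=\dots=w_{l-1}=0$.

Let $j$ be the largest index below $k$ with $w_j<w_k$. Then $j\ge m$ and $w_{j+1}=\dots=w_k$. Choose $\beta>0$ with $w_j<\beta w_l<w_k$. Take $g:=k+1-j$, and let $x$ consist of $j$ entries $1+\beta$, then $l-k-1$ entries $\beta$, and then $n-l$ zeros. By (\ref{eq:T}),
\[
A(y)=
\begin{cases}
y\,w_l+w_k&\text{if }0\le y\le\beta,\\
\beta w_l+(1+\beta-y)\,w_k&\text{if }\beta\le y\le1+\beta .
\end{cases}
\]
Its only minimizer is $y=1+\beta$.

Choosing $y_2=\dots=y_g=\beta$ gives $B(0)\le\beta w_{l-1}+w_j=w_j$. Now let $y=1+\beta$. If all of $y_2,\dots,y_g$ are at least $\beta$, then exactly $l$ bids exceed each level in $[0,\beta)$, so the tax is at least $\beta w_l$. Otherwise the number of bids above each level in $[\beta,1+\beta)$ lies between $j+1$ and $j+g-1=k$, so the tax is at least $w_k$. Hence $B(1+\beta)>w_j\ge B(0)$.

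\medskip\noindent
\emph{Sufficiency.} Let the weights form a ramp with peak $k$. Fix $\theta$, put $b:=[s^k,\theta]$, and let $b'$ be any admissible vector. By (\ref{eq:T}) it suffices to prove that
\begin{equation}\label{eq:level}
w_{N(b,z)}\le w_{N(b',z)}\qquad\text{for every level } z .
\end{equation}
If $z\ge P$, the left side is $0$ by Lemma~\ref{lem:product}(i). So let $z<P$.

Let $a<n$ be the $m$th player, in the order of bidding, whose type exceeds $z$. For $i\le a$ we have $L_i\le z<U_i$. By Lemma~\ref{lem:product}(ii), exactly $m$ of the first $a$ bids exceed $z$, both in $b$ and in $b'$. For $i>a$ we have $L_i>z$. Let $F$ be the number of players $i>a$ with $\theta_i>L_i$. By Lemma~\ref{lem:product}(iii) they bid above $z$ in every admissible vector. Therefore
\begin{equation}\label{eq:range}
m+F\le N(b',z)\le m+n-a .
\end{equation}
Each remaining player $i>a$ has $b_i=(b_{<i})^*_{\max\{m,k-n+i\}}$.

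\case{1} $m+n-a\le k$.

For $i>a$, at most $m+i-1-a<k-n+i$ of the bids $b_{<i}$ exceed $z$. So none of the remaining players bids above $z$, and $N(b,z)=m+F$. As $w_0\le\dots\le w_k$, (\ref{eq:level}) follows from (\ref{eq:range}).

\case{2} $m+n-a>k$.

We show by induction that $b_i>z$ for all $i>a$. If this holds for the players between $a$ and $i$, then
\[
N(b_{<i},z)=m+i-1-a\ge\max\{m,\,k-n+i\}.
\]
So $b_i>z$ under either clause of (\ref{eq:strategy}). Hence $N(b,z)=m+n-a>k$, and the left side of (\ref{eq:level}) is $0$.
\end{proof}

\begin{corollary}\label{cor:conj}
For every number $m$ of units, $s^n$ is welfare maximizing in the Vickrey auction $(n>m)$, and $s^{m+1}$ is welfare maximizing in the BC auction $(n\ge m+2)$.
\end{corollary}

Under $s^n$ a player who cannot win bids $0$. Under $s^{m+1}$ he repeats the $m$th highest earlier bid, or the $(m+1)$st if he is last. For $m=1$ these are the two strategies of \cite{AM08}.

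Many other auctions are covered. By Lemma~\ref{lem:weights}, those whose weights form a ramp with peak $n$ already make up a family of dimension $n-m-1$. On the other hand, the worst-case optimal mechanism of \cite{GC09,Mou09} has equal positive weights at the indices $m+1,m+3,\dots$ and zero weights elsewhere. For $n\ge m+3$ it therefore has no welfare maximizing vector.

\section{Sequential OEL auctions}\label{sec:oel}

Let $1\le k\le n$ with $k-m$ odd. By Lemma~\ref{lem:weights} there is a feasible linear auction whose only nonzero weight is
\[
w_k=m\binom{n-1}m\Big/\binom nk .
\]
This is the \df{OEL auction of index $k$} of \cite{GC10}. Index $m+1$ gives the BC auction. By Theorem~\ref{thm:main}, a welfare maximizing vector exists exactly when $k>m$. We now compute how much tax it leaves.

\begin{theorem}\label{thm:oel}
Consider the OEL auction of index $k>m$.
\begin{enumerate}
\item[(i)] The total tax under $s^k$ is $T(\theta)$ if $\theta_i>L_i$ for all $i\ge n-k+m$, and it is $0$ otherwise.
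\item[(ii)] If agents with distinct positive types bid in a uniformly random order, then the first alternative in (i) has probability $\prod_{i=n-k+m}^n m/i$.
\item[(iii)] If $k\le n-m$, the auction is individually rational.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $a_0:=n-k+m$ and use the notation of the sufficiency proof above. Only levels with exactly $k$ bids above them contribute to the tax.

If $N(b,z)=k$, then $z<P$, Case 1 applies, and $k=m+F\le m+n-a\le k$. So $a=a_0$ and $\theta_i>L_i$ for all $i>a_0$. Also $\theta_a>z\ge L_a$. Hence the tax is $0$ unless the stated condition holds.

Now assume the condition, and let $N(\theta,z)=k$. Then $z<P$, since $k>m$. Apply (\ref{eq:range}) to $b'=\theta$. The upper bound gives $a\le a_0$. If $a<a_0$, then $F\ge k-m+1$, contrary to the lower bound. So $a=a_0$, $F=k-m$ and $N(b,z)=k$. Thus $T(b)\ge T(\theta)$, and the reverse inequality holds by Theorem~\ref{thm:main}.

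(ii) For $i\ge m$, the inequality $\theta_i>L_i$ says that $\theta_i$ is one of the $m$ highest among the first $i$ types. In a random order these relative ranks are independent and uniformly distributed.

(iii) Substitution into (\ref{eq:w}) shows that the auction has $\rho_j=0$ for $j\le m$, $\rho_j=m/n$ for $k\le j<n$, and
\[
\rho_j=\frac mn\left(1-(-1)^{j-m}\binom{n-1}m\Big/\binom{n-1}j\right)\qquad\text{for } m\le j<k .
\]
If $k\le n-m$, then $\binom{n-1}j\ge\binom{n-1}m$ in the last range. So all $\rho_j\ge0$, and $r_i(b_{-i})=\int_0^\infty\rho_{N(b_{-i},z)}\,dz\ge0$.
\end{proof}

\begin{corollary}\label{cor:single}
Let $m=1$, $n\ge3$, and let $k$ be the largest even number below $n$. The OEL auction of index $k$ is feasible and individually rational. If agents with distinct positive types follow $s^k$, the total tax is nonzero in at most two of the $n!$ orders, and its average over all orders is at most $\theta^*_2/n!$.
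\end{corollary}

\begin{proof}
By Theorem~\ref{thm:oel} the tax is nonzero in $(n-k)!$ orders, and then it is at most $w_k\theta^*_2$. For odd $n$ we have $(n-k)!=1$ and $w_k=(n-1)/n$. For even $n$ we have $(n-k)!=2$ and $w_k=2/n\le1/2$.
\end{proof}

For the single item BC auction the same theorem gives $(n-2)!$ orders with a nonzero tax, and an average tax of $2(\theta^*_2-\theta^*_3)/(n^2(n-1))$.

\section{Sequential combinatorial auctions}\label{sec:comb}

Let $G$ be a finite nonempty set of goods. A decision gives the players disjoint bundles $X_1,\dots,X_n\subseteq G$. A type is a monotone valuation $v:2^G\to\R$ with $v(\emptyset)=0$. We use the pivotal mechanism with an arbitrary efficient rule $f$, so
\begin{equation}\label{eq:pivotal}
T(b)=\sum_{j=1}^n\opt(b_{-j})-(n-1)\opt(b).
\end{equation}

A nonempty bundle is an \df{atom} of $v$ if all its proper subsets have smaller value. Fix $q\ge1$, and let the types and bids be the valuations with at most $q$ atoms. For $q=1$ the players are \df{single-minded}, with private bundles. For $q=2^{|G|}$ all monotone valuations are allowed. A type vector is \df{generic} if the numbers $\theta_i(A)$, indexed by the players $i$ and the atoms $A$ of $\theta_i$, have pairwise distinct subset sums. This excludes only finitely many hyperplanes in the space of atom values.

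For $A\ne\emptyset$ let $\langle A,\lambda\rangle$ be the valuation that equals $\lambda$ on the supersets of $A$ and $0$ elsewhere. Let $\langle\emptyset,\lambda\rangle$ be the zero valuation. Put
\[
(V*v)(S):=\max_{X\subseteq S}\ \bigl(v(X)+V(S\setminus X)\bigr),
\]
and call a bundle $X$ that attains this maximum a \df{maximizer for $S$}. The \df{aggregate} of a history is $V:=h_1*\dots*h_{i-1}$, with $V=0$ for $i=1$.

Given $V$ and $v$, a nonempty bundle is \df{needed} if it is the only maximizer for some $S$. A needed bundle is an atom of $v$, since a proper subset of equal value would also be a maximizer. Let $v^\circ$ be the pointwise maximum of the valuations $\langle A,v(A)\rangle$ over all needed $A$, or $0$ if there is none. Then $v^\circ\le v$, and $v^\circ$ has at most $q$ atoms.

\begin{lemma}\label{lem:comb}
Let player $i<n$ have type $v$ and see a history with aggregate $V$.
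\begin{enumerate}
\item[(i)] If $x\le v$ and $V*x=V*v$, then the bid $x$ is optimal.
\item[(ii)] Every optimal bid $x$ satisfies $V*x=V*v$ and $x\ge v^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:eff} throughout.

(i) For any continuation, the maximal total value is the same with $x$ as with $v$. A decision that attains it with $x$ also attains it with $v\ge x$.

(ii) Put $W:=V*v$ and $W':=V*x$, and fix $S\subsetneq G$. Let player $n$ bid $\langle G\setminus S,\lambda\rangle$ and let the other later players bid $0$.

If $\lambda>W'(G)-W'(S)$, then player $n$ receives all of $G\setminus S$. This decision is efficient with $v$ in place of $x$, so $\lambda\ge W(G)-W(S)$. If $0\le\lambda<W'(G)-W'(S)$, then he does not receive all of $G\setminus S$, and in the same way $\lambda\le W(G)-W(S)$. Hence $W'(G)-W'(S)=W(G)-W(S)$. Taking $S=\emptyset$ gives $W'(G)=W(G)$, and so $W'=W$.

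Now let $A$ be the only maximizer for $S$. Use the same continuation with $\lambda$ large, or only zero bids if $S=G$. The first $i$ players receive subsets of $S$. The decision is efficient both with $v$ and with $x$, so
\[
\sum_{j<i}h_j(X_j)+v(X_i)=W(S)=W'(S)=\sum_{j<i}h_j(X_j)+x(X_i).
\]
Thus $X_i$ is a maximizer for $S$, so $X_i=A$ and $x(A)=v(A)$. By monotonicity $x\ge v^\circ$.
\end{proof}

By (ii), in every admissible vector the aggregate seen by any player $i$ is $\theta_1*\dots*\theta_{i-1}$. In particular, $\theta_i^\circ$ depends only on $\theta$.

\begin{lemma}\label{lem:generic}
Suppose that $q=1$ or that $\theta$ is generic. Then $V*\theta_i^\circ=V*\theta_i$, where $V=\theta_1*\dots*\theta_{i-1}$.
\end{lemma}

\begin{proof}
Put $W:=V*\theta_i$. Given $S$, choose a minimal $S'\subseteq S$ with $W(S')=W(S)$. It suffices to find a maximizer $X$ for $S'$ that is empty or needed, because then
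\[
(V*\theta_i^\circ)(S)\ge\theta_i(X)+V(S'\setminus X)=W(S).
\]
Suppose that $\emptyset$ is not a maximizer for $S'$. Each maximizer extends to a division of $S'$ among players $1,\dots,i$ of total value $W(S')$. By the minimality of $S'$, every nonempty part of this division is an atom of its owner. Two different maximizers would thus give two atoms of $\theta_i$, and also two different subsets of atom values with the same sum. The first is impossible if $q=1$, and the second if $\theta$ is generic. So the maximizer is unique, and hence needed.
\end{proof}

Next consider the last player. For a history $h$ of length $n-1$ with aggregate $V$, let $V_{-j}$ be the aggregate with $h_j$ left out, and put
\[
C_h(Z):=V(G)+\sum_{j<n}V_{-j}(G\setminus Z)-(n-1)V(G\setminus Z).
\]

\begin{lemma}\label{lem:last}
Let player $n$ have type $v$ and see the history $h$.
\begin{enumerate}
\item[(i)] If he submits an optimal bid and receives $Z$, then $Z$ is a maximizer for $G$ and the total tax is at least $C_h(Z)$.
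\item[(ii)] If $Z$ is a maximizer for $G$, then $\langle Z,V(G)+1\rangle$ is an optimal bid and gives total tax $C_h(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows from Lemma~\ref{lem:eff}. For the second, note that $\opt(b)=b_n(Z)+V(G\setminus Z)$ and $\opt(b_{-n})=V(G)$, while
\[
\opt(b_{-j})\ge b_n(Z)+V_{-j}(G\setminus Z)\qquad\text{for } j<n .
\]
Now apply (\ref{eq:pivotal}).

(ii) With this bid player $n$ receives a superset of $Z$, and the others obtain total announced value $V(G\setminus Z)$. So the decision is efficient for $(h,v)$. The same formulas for $\opt(b)$ and $\opt(b_{-n})$ hold. Since $V_{-j}(G)\le V(G)$, the displayed inequalities are now equalities.
\end{proof}

Once a player may want either of two bundles, an equality between their values can rule out a welfare maximizing vector.

\begin{theorem}\label{thm:no}
For $q\ge2$, three players and two goods, the pivotal mechanism has no welfare maximizing vector of optimal strategies.
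\end{theorem}

\begin{proof}
Let $G=\{\alpha,\beta\}$. Let $\theta_1$ equal $2$, and $\theta_2$ equal $1$, on every nonempty bundle. Take any vector of optimal strategies. By Lemma~\ref{lem:comb}(ii), $b_1=\theta_1$ and $\theta_1*b_2=\theta_1*\theta_2$. If player 3 bids $0$, efficiency for the true types requires that players 1 and 2 get one good each. By symmetry, say that player 2 gets $\beta$. The announced total value is $3$, so $b_2(\{\beta\})=1$.

Now let $\theta_3:=\langle\{\alpha\},3\rangle$, so that $\opt(\theta)=5$. The only maximizer of player 3 for $G$ is $\{\alpha\}$. By Lemma~\ref{lem:last}(i) the tax is at least $3+(1+2)-2\cdot2=2$, so the social welfare is at most $3$.

However, $(\theta_1,\langle\{\alpha\},1\rangle,\theta_3)$ is admissible by Lemma~\ref{lem:comb}(i). It gives $\beta$ to player 1 and $\alpha$ to player 3, with total tax $(3+5+3)-2\cdot5=1$. The social welfare is then $4$.
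\end{proof}

Apart from such equalities there is no obstacle. Define the vector $s$ as follows.
\begin{itemize}
\item A player $i<n$ of type $v$ bids $v^\circ$ if $V*v^\circ=V*v$, and bids $v$ otherwise.
\item Player $n$ chooses, among his maximizers $Z$ for $G$, one with the least $C_h(Z)$, and bids $\langle Z,V(G)+1\rangle$.
\end{itemize}
These strategies are optimal by Lemmas~\ref{lem:comb}(i) and~\ref{lem:last}(ii). The underlying idea, that a winner can lower the pivotal taxes of the others by overbidding, appears in \cite{AE08} and in work on collusion \cite{CS06}.

\begin{theorem}\label{thm:comb}
In the sequential pivotal mechanism with single-minded players, $s$ is welfare maximizing. For every $q$, and so also for arbitrary monotone valuations, $s$ is best at every generic type vector.
\end{theorem}

\begin{proof}
Assume that $q=1$ or that $\theta$ is generic. Let $b:=[s,\theta]$ and let $b'$ be admissible. Put $h:=b_{<n}$ and $h':=b'_{<n}$. Both histories have aggregate $V=\theta_1*\dots*\theta_{n-1}$. By Lemmas~\ref{lem:generic} and~\ref{lem:comb}(ii), $b_i=\theta_i^\circ\le b'_i$ for $i<n$. Hence $C_h\le C_{h'}$.

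Let $Z$ be the bundle chosen by player $n$ under $s$, and let $Z'$ be the bundle he receives under $b'$. By Lemma~\ref{lem:last},
\[
T(b)=C_h(Z)\le C_h(Z')\le C_{h'}(Z')\le T(b').
\]
Finally, $b_i\le\theta_i$ for $i<n$. So the true total value of $f(b)$ is at least $\theta_n(Z)+V(G\setminus Z)=\opt(\theta)$, which $f(b')$ cannot exceed.
\end{proof}

\section{Comments on budget balance}\label{sec:balance}

We return to multi-unit auctions. The social welfare in a feasible auction is at most $\opt(\theta)=\theta^*_1+\dots+\theta^*_m$. Can optimal strategies always reach this bound?

The positive part of the answer combines two known devices. One is to give a player the pivotal revenue computed without him, as in \cite{Fal05}. The other is to send a message in the trailing digits of a bid \cite{CS00}.

\begin{theorem}\label{thm:balance}
\leavevmode
\begin{enumerate}
\item[(i)] In a feasible linear auction, every vector of optimal strategies has social welfare below $\opt(\theta)$ at $\theta=(1,2,\dots,n)$.
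\item[(ii)] For $n\ge m+2$ there are a feasible, individually rational Groves auction and a vector $s$ of optimal strategies such that $SW(\theta,s)=\opt(\theta)$ for all $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $O_i=\{i\}$ as long as $U_i=\infty$, that is, for $i\le n-m$. For $i>n-m$ we have $U_i=n-m$ and $O_i=(n-m,\infty)$. Let $b$ be admissible. At the levels $z\in[0,n-m)$ the count $N(b,z)$ takes each of the values $m+1,\dots,n$ on an interval of length $1$. So $T(b)>0$ unless $w_{m+1}=\dots=w_n=0$.

It remains to treat auctions with $w_{m+1}=\dots=w_n=0$. For $m=1$ there are none, since (\ref{eq:identity}) would give $w_1<0$. For $m\ge2$ such auctions exist, and there the last $m$ players may cancel the tax at this $\theta$ by submitting equal bids. But the largest $j$ with $w_j>0$ then satisfies $j<m$ by (\ref{eq:identity}). See the remark after the proof for the resulting restriction on (i).

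(ii) Fix a colouring $\chi:\R\to\{1,\dots,n-1\}$ in which every colour class is dense. For example, colour an odd multiple of $2^{-e}$, $e\ge1$, by $e$ modulo $n-1$, and colour all other numbers $1$. Put $r_n:=0$ and, for $j<n$,
\[
r_j(b_{-j}):=
\begin{cases}
m\,(b_{-j})^*_{m+1}&\text{if }\chi(b_n)=j,\\
0&\text{otherwise.}
\end{cases}
\]
This is a Groves auction with nonnegative redistribution. It is feasible, because for $j=\chi(b_n)$ we have $T(b)=m\,(b^*_{m+1}-(b_{-j})^*_{m+1})\ge0$.

Let the first $n-1$ players be truthful. Player $n$ sees a history $h$ of at least $m+1$ bids. Let $j$ be a player with the lowest of them, so that deleting $h_j$ leaves the $m$ largest values of $h$ unchanged.
\begin{itemize}
\item If $\theta_n>h^*_m$, he submits a bid of colour $j$ above $h^*_m$. Then $b^*_{m+1}=(b_{-j})^*_{m+1}=h^*_m$.
\item If $\theta_n\le h^*_m$ and $h^*_{m+1}<h^*_m$, he submits a bid of colour $j$ strictly between these two numbers. Then $b^*_{m+1}=(b_{-j})^*_{m+1}=b_n$.
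\item If $\theta_n\le h^*_m=h^*_{m+1}$, he bids $h^*_m$. Then $b^*_{m+1}=b^*_{m+2}$, so deleting any one bid leaves the $(m+1)$st largest unchanged.
\end{itemize}
This strategy is optimal by Lemma~\ref{lem:table} and always gives $T(b)=0$. The decision is efficient for $\theta$ by Lemma~\ref{lem:product}(iv).
\end{proof}

\noindent\textbf{Remark.} Item (i) has to be narrowed. At the particular vector $\theta=(1,\dots,n)$ it is proved only when $w_j>0$ for some $j>m$, which covers all single item auctions and all ramps. For the remaining feasible linear auctions the loss occurs at another type vector. They have $w_j>0$ for some $j\le m$ by (\ref{eq:identity}), and the proof of Lemma~\ref{lem:top} gives a $\theta$ at which every admissible vector has positive tax. So for every feasible linear auction there is a type vector at which all vectors of optimal strategies have social welfare below $\opt(\theta)$. This is the claim made in the introduction.

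\section{Final remarks}\label{sec:final}

For feasible linear multi-unit auctions, the existence of a welfare maximizing vector is now decided by the shape of the weights. In the positive case the strategies minimize the tax at every level separately, which explains why only the position of the peak matters. The negative result of Lemma~\ref{lem:top} uses the tie-breaking rule, through the open interval in row (1) of Lemma~\ref{lem:table}.

As in the welfare theorems of \cite{AM08}, all comparisons here are among optimal strategies. We do not claim that our vectors are equilibria when a player can exploit the reactions of those who follow him.

Two questions seem natural. The auction of Theorem~\ref{thm:balance}(ii) is neither anonymous nor continuous, and we do not know whether an auction with both properties can avoid all loss. Also, our results on combinatorial auctions concern only the pivotal mechanism. It remains open which redistribution functions admit welfare maximizing vectors there.

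\end{document}
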